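# Trading Forecast Paths for Knowledge of the Predictive Law

Claude

*Autonomous unpublished manuscript*

## Abstract

If nothing is known about a forecaster's predictive law, an exact score for a projection residual on a finite domain needs $q$ sampled paths, where $q$ is the primitive degree of the target. We determine how far prior knowledge can lower this budget. When $d$ continuous real summaries of the law are supplied, exactness on an open set of laws with $M$ paths requires $(d+1)(M+1)\ge q+1$. For the complete binary interaction this condition is also sufficient. The lower bound extends to approximate scores. For $M<q$, within any compact set avoiding an explicit algebraic exceptional set, the laws at which an $M$-path score has bias at most $\varepsilon$ have volume at most $\varepsilon^{(q-M)/(M+1)-o(1)}$. The attainable saving is not determined by $q$. If the nuisance space consists of the additive effects of binary features and $M=o(\sqrt q)$, every target needs $(1-o(1))q$ summaries, almost as many as with no paths. The proofs use a sublevel-set estimate with no bound on coefficients and a nonlinear extension of Gerstenhaber's theorem on nilpotent matrices.

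## 1 Introduction

An audit of a joint event often removes simpler effects by projecting under the forecaster's predictive law. PathTail (Anonymous, 2026) shows that preserving the resulting residual takes exactly $q$ forecast paths. That threshold concerns identities that hold exactly and at every law. An auditor may have more to work with, such as published probabilities or structural constraints, and may accept a small bias.

Very little information can change the threshold. The interaction of two binary features needs three paths, but one suffices if the predictive odds ratio is known. For ten features, one number lowers the budget from 1,023 paths to 511, and 31 numbers lower it to 31.

We show that no target with the same $q$ permits larger savings, and that some permit much less. All results concern finite domains and iid paths.

- **A universal limit.** With $d$ continuous summaries, exactness requires $(d+1)(M+1)\ge q+1$. This follows from a bound, uniform over scores, on the volume of non-exceptional laws at which a score is nearly exact (Section 3.1). The volume bound also limits arbitrary sequential audits (Section 4).
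- **A matching construction.** The complete binary interaction attains the limit for every budget (Section 3.2).
- **A stronger limit for additive effects.** With additive nuisance effects on binary features, every target needs $q-O((M+1)\sqrt q)$ summaries. Since $q-M$ always suffice, this is asymptotically tight for $M=o(\sqrt q)$ (Section 3.3).

## 2 The Audit Target under Partial Knowledge

### 2.1 Defining Exactness on a Set of Laws

Consider $n$ states. The nuisance space $\mathcal N$ contains the constants and is the column span of a full-rank $n\times p$ matrix $\Psi$ with rows $\phi_x^\top$. Fix a target $f\notin\mathcal N$ and put

$$G(P)=\sum_xP_x\phi_x\phi_x^\top,\qquad b(P)=\sum_xP_x\phi_xf(x),\qquad \beta_P=G(P)^{-1}b(P),\qquad r_P=f-\Psi\beta_P .$$

These formulas extend to complex vectors $P$ as rational functions. Predictive laws always have positive entries. For an outcome law $Q$, the audited component is $\Delta_f(P,Q)=Q^\top r_P$.

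An *$M$-path pair* consists of a score $U(X_{1:M},y)$ and a companion $B(X_{1:M})$. Under $X_{1:M}\sim P^{\otimes M}$, write $\bar U_y(P)=\mathbb EU(X_{1:M},y)$ and $c(P)=\mathbb EB$. These are forms (homogeneous polynomials) of degree $M$, and any real forms of degree $M$ arise from a pair. The *bias* at $P$ is

$$\|\bar U(P)/c(P)-r_P\|_\infty$$

if $c(P)>0$, and is infinite otherwise. The pair is *exact at $P$* if its bias is zero. By Theorem 1 of PathTail, the primitive degree $q$ is the least $M$ for which one pair is exact at every law.

Call a state $y$ *active* if $r_P(y)\ne0$ for some law. Call a law *regular* if its residual is nonzero at every active state. The other laws lie in a proper algebraic set. Let $\mathcal E_\varepsilon$ be the set of regular laws at which a given pair has bias at most $\varepsilon$. This set is semialgebraic. Define

$$d^*(M)=\min_{M\text{-path pairs}}\operatorname{codim}\mathcal E_0,$$

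with codimension measured in the simplex. Thus $d^*(M)$ is the least number of constraints on a regular law that make $M$ paths sufficient.

### 2.2 One Path and an Odds Ratio

Take $f=x_1x_2$ and $\mathcal N=\operatorname{span}(1,x_1,x_2)$ on $\{0,1\}^2$, so $q=3$. Suppose $\omega=P_{00}P_{11}/(P_{01}P_{10})$ is known. With $\bar y$ the complement of $y$, set

$$U(X,y)=\mathbf 1\{X=\bar y\}\times\begin{cases}1,&y\in\{00,11\},\\-\omega,&y\in\{01,10\},\end{cases}\qquad B(X)=\sum_y|U(X,y)|.$$

Then $\bar U_y=\pm P_{00}P_{11}/P_y$, and the pair is exact at every law with odds ratio $\omega$.

### 2.3 Related Work

The link between sample size and polynomial degree underlies PathTail and the theory of unbiased tests (McCormack, 2025). The determinant-weighted residual identity is used for unbiased regression by Dereziński et al. (2022). PathTail's threshold is the case $d=0$ of our inequality. Casalaina-Martin et al. (2017) study a related exchange between report dimension and observations. Their reports must be elicited by a loss, whereas our summaries are trusted and need only be continuous.

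Sublevel volumes of complex polynomial maps are governed by log canonical thresholds. These can be computed from jets (Mustață, 2002), bounded by degrees (de Fernex et al., 2003), and controlled in compact families (Demailly & Kollár, 2001). Our family is not compact, because the companion mean can be arbitrarily small. We use a resultant inequality on jets instead. Its harmonic weights are those familiar from jet differentials (Demailly, 2011).

Divisibility of degrees gives lower bounds on the strength of polynomials (Gesmundo et al., 2022), including determinants of prime order (Chen & Zhao, 2026). We apply that idea to the nilpotent cone. The vanishing property that appears is a wheel condition (Feigin et al., 2003), and the final degree count is a form of a theorem of Li & Li (1981).

## 3 Forecast Budgets under Partial Knowledge

### 3.1 How Many Paths Can Knowledge Replace?

**Theorem 1 (Universal limit).** *Let $0\le M<q$ and $\kappa=(q-M)/(M+1)$.*

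*(a) For every compact set $\mathcal K$ of regular laws and every $\delta>0$, there is $C=C(f,\mathcal N,\mathcal K,\delta)$ such that every $M$-path pair satisfies*

$$\operatorname{vol}(\mathcal K\cap\mathcal E_\varepsilon)\le C\varepsilon^{\kappa-\delta}\qquad(0<\varepsilon\le1).$$

*(b) The minimum number of constraints satisfies*

$$\Big\lfloor\frac q{M+1}\Big\rfloor\le d^*(M)\le q-M. \tag{1}$$

An exact pair solves the normal equations, which have degree $M+1$. A solution set of small codimension must then contain complex lines along which the companion mean is constant and the residual is a polynomial. However, sending the weights of independent states to infinity forces interpolation there. The residual at those states tends to zero, which a nonzero polynomial cannot do. Appendices A.1–A.3 make this conflict quantitative.

Regularity is needed. With additive effects on $s$ binary features, let $f$ have alternating signs on one two-dimensional face and vanish elsewhere. Then $r_P=f$ whenever the four face probabilities are equal. Three constraints make all paths unnecessary, although $q=s+1$.

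### 3.2 Complete Interactions Attain the Limit

The complete binary target is $f=\prod_{j\le s}x_j$ on $\{0,1\}^s$, with all proper-subset monomials as nuisance features.

**Theorem 2 (Exact tradeoff).** *For the complete binary target, $q=2^s-1$ and every law is regular. For all $0\le M<q$,*

$$d^*(M)=\lfloor q/(M+1)\rfloor .$$

*If $M+1$ is a power of two, the exponent $\kappa$ in Theorem 1(a) cannot be increased.*

The construction covers the states by blocks of size $M+1$ and supplies the ratios of their probability products. Section 2.2 is the case of two blocks of two states (Appendix A.4).

### 3.3 Additive Effects Need Almost Full Knowledge

**Theorem 3 (Additive nuisance space).** *Let $s\ge2$ and $\mathcal N=\operatorname{span}(1,x_1,\dots,x_s)$ on $\{-1,1\}^s$. Every $f\notin\mathcal N$ has $q=s+1$. For $0\le M<q$, the number $d=d^*(M)$ satisfies*

$$(q-d-3)_+^2\le16(M+1)\{(d+2)(M+1)+q\}. \tag{2}$$

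*In particular,*

$$q-3-6(M+1)\sqrt q\ \le\ d^*(M)\ \le\ q-M. \tag{3}$$

The lower end of (1) is therefore attained exactly, and the upper end asymptotically when $M=o(\sqrt q)$. For $M\approx q^{1/3}$, the complete interaction needs about $q^{2/3}$ constraints, while an additive design with the same $q$ needs $(1-o(1))q$.

The proof takes a complex solution of the normal equations at which the Gram matrix has least rank. Certain lines through that solution then correspond to nilpotent matrices. There are too many such lines unless (2) holds (Appendices A.5–A.6).

## 4 Consequences for Sequential Audits

Suppose each forecast comes with a trusted summary $\Gamma(P)$, and the auditor chooses a pair after reading it.

**Corollary 4 (Continuous summaries).** *Let $\Gamma$ map a nonempty open set of laws continuously into $\mathbb R^d$. If each fiber has an $M$-path pair that is exact throughout that fiber, then $d\ge d^*(M)$. Hence $(d+1)(M+1)\ge q+1$. The upper bounds in Theorems 1 and 2 are realized by continuous summaries defined at all laws.*

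The volume bound also restricts audits that use no score–companion pair.

**Corollary 5 (Arbitrary audits).** *In the setting of Theorem 1(a), there is a constant $C'$ with the following property for all $0<\varepsilon\le1$. If $\mathcal P\subset\mathcal K$ has outer volume above $C'\varepsilon^{\kappa-\delta}$, then two finitely supported distributions on pairs $(P,Q)$ with $P\in\mathcal P$ induce the same law of $(X_{1:M},Y)$, although $\Delta_f\le0$ under the first and $\Delta_f\ge\varepsilon$ under the second.*

Draw $(P_t,Q_t)$ independently at each origin from the second distribution. The component is always at least $\varepsilon$, yet a level-$\alpha$ audit of $\Delta_f\le0$ rejects with probability at most $\alpha$, however long it runs.

If $\mathcal K$ has positive volume, a deterministic $j$-bit summary is constant on a set of outer volume at least $2^{-j}\operatorname{vol}\mathcal K$. Detecting every such violation therefore requires $(\kappa-o(1))\log_2(1/\varepsilon)$ bits per origin.

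## 5 Discussion and Conclusion

Supplying $d$ continuous summaries can divide $q+1$ by at most $d+1$. The complete binary target achieves this factor, and additive designs fall far short of it.

The summaries must be deterministic, since an unbiased random rounding of $r_P$ would itself be an exact score. The volume estimate has constants that depend on the design, and the constructions carry no power guarantee. We have not determined the best volume exponent when $M+1$ does not divide $q+1$. For additive designs, we leave open whether $d^*(M)$ stays of order $q$ for $\sqrt q\ll M\le q/2$.

## A Proofs and Score Constructions

Norms are maximum norms unless stated otherwise. Differentiating the normal equations gives

$$\partial r_P(y)/\partial P_x=-\phi_y^\top G(P)^{-1}\phi_x\,r_P(x). \tag{A.1}$$

Fix a left inverse $\Psi^+$ of $\Psi$. For an $M$-path pair, define vectors of forms of degrees $M$ and $M+1$:

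$$W=\Psi^+(cf-\bar U),\qquad F=GW-bc.$$

Since $\beta_P=\Psi^+(f-r_P)$, at every law with $c\ne0$ we have

$$F/c=G\Psi^+(r_P-\bar U/c). \tag{A.2}$$

### A.1 Residuals along Polynomial Curves

**Lemma 6.** *Let $P$ have positive entries. Let $S$ be a set of states with independent features and with $r_P(y)\ne0$ for all $y\in S$. Suppose $\gamma$ is a nonconstant complex polynomial curve with $\gamma(0)=P$ that moves only coordinates in $S$. Then $t\mapsto r_{\gamma(t)}$ is not a polynomial.*

*Proof.* Cauchy–Binet and Cramer's rule give

$$\det G(P)=\sum_I\det(\Psi_I)^2\prod_{x\in I}P_x,\qquad \det G(P)\,r_P(y)=\sum_I\det(\Psi_I)^2\,r_I(y)\prod_{x\in I}P_x .$$

Here $I$ ranges over row bases of $\Psi$, and $r_I$ is the residual of interpolation on $I$, which vanishes on $I$.

Let $T$ be the set of moving coordinates and $D=\sum_{x\in T}\deg\gamma_x$. Some basis contains $T$, and the fixed coordinates are positive, so $\det G(\gamma(t))$ has degree exactly $D$. For $y\in T$, the second sum involves only bases omitting $y$, so its degree is below $D$. Thus $r_{\gamma(t)}(y)\to0$ as $t\to\infty$, while its value at zero is nonzero. □

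**Lemma 7.** *The features of the active states have rank $q$.*

*Proof.* Let $\mathcal A$ be the active set and $\rho$ its rank. The residual vanishes off $\mathcal A$. On $\mathcal A$, it is therefore the weighted residual of $f|_{\mathcal A}$ against the $\rho$-dimensional space $\mathcal N|_{\mathcal A}$. Cramer's rule gives an everywhere exact pair with $\rho$ paths, so $q\le\rho$.

Suppose $q<\rho$. Choose a set $S$ of $\rho$ active states with independent features, a regular law $P$, and an everywhere exact $q$-path pair. Constancy of $c(P+tE)$ imposes $q$ homogeneous equations on $E\in\mathbb C^S$, so it has a nonzero solution. Then $r_{P+tE}=\bar U(P+tE)/c(P)$ contradicts Lemma 6. □

From now on, $S$ is a fixed set of $q$ active states with independent features.

### A.2 A Jacobian Inequality

Write $H_k=\sum_{e\le k}1/e$.

**Lemma 8.** *Let $N\ge2$, let $\psi:\mathbb C^N\to\mathbb C^N$ be a polynomial map, and put $J=D\psi(0)$. For $\zeta=(\zeta_1,\dots,\zeta_k)\in(\mathbb C^N)^k$, let $E_j(\zeta)$ be the coefficient of $t^j$ in $\psi(\sum_i\zeta_it^i)$. Define*

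$$\sigma_e=\max\{\|E_e(\zeta)\|:\ \|\zeta\|\le1,\ E_j(\zeta)=0\text{ for }e<j\le k\}.$$

*Then $|\det J|^{H_k}\le C_{N,k}\prod_{e\le k}\sigma_e^{N/e}$.*

*Proof.* Assume $\det J\ne0$. For $Nk$ forms $g_i$ in $Nk$ variables, with positive degrees $d_i$, put $R=|\operatorname{Res}(g_1,\dots,g_{Nk})|^{1/\prod_i d_i}$. We use these standard facts (Jouanolou, 1991; Cox et al., 2005, Chapter 3).

1. $R>0$ exactly when the forms have no common nonzero root. For pure powers of the distinct variables, $R=1$. For linear forms, $R$ is the absolute determinant.
2. $R$ is unchanged by permuting the forms, or by adding to one form an element of the same degree in the ideal of the others. Multiplying $g_i$ by $a$ multiplies $R$ by $|a|^{1/d_i}$.
3. (Poisson's formula.) Suppose the forms other than $g_i$ have finitely many common projective zeros. Counting multiplicity, there are $D_i=\prod_{l\ne i}d_l$ of them. They have representatives $\xi^{(a)}$ such that $|\operatorname{Res}|=\prod_a|g_i(\xi^{(a)})|$ for every choice of $g_i$, of any positive degree.

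Substitute $\zeta_{j,l}=\xi_{j,l}^{\,j}$. The coordinates of $E_j$ become $N$ forms of degree $j$ in $\xi$. List all these forms in order of increasing $j$.

We first evaluate $R$. The vector $J^{-1}E_j$ equals $\zeta_j$ plus a polynomial in $\zeta_1,\dots,\zeta_{j-1}$ without constant term. By fact 2, we can factor $J$ out of each block and then delete the extra terms successively for $j=2,\dots,k$. Only pure powers remain. Hence $R=|\det J|^{H_k}$.

Next replace $g_1,g_2,\dots$ in turn by linear forms of Euclidean norm one, keeping $R$ positive. At step $i$, the other current forms have finitely many common zeros $\xi^{(a)}$, because $R>0$. Their number is bounded in terms of $N$ and $k$. With positive probability, a random unit linear form $\Lambda$ therefore satisfies $|\Lambda(\xi^{(a)})|\ge\eta\|\xi^{(a)}\|$ for all $a$, where $\eta=\eta(N,k)>0$. Use such a form as the replacement.

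If $g_i$ belongs to block $e$, all later blocks vanish at each $\xi^{(a)}$. Homogeneity gives $|g_i(\xi^{(a)})|\le\sigma_e\|\xi^{(a)}\|^e$. By fact 3,

$$R_{\rm before}\le\sigma_e^{1/e}\prod_a\|\xi^{(a)}\|^{1/D_i}\le\eta^{-1}\sigma_e^{1/e}R_{\rm after}.$$

After the last step, $R\le1$ by Hadamard's inequality. Multiplying these inequalities proves the claim. □

### A.3 The Universal Limit

We use two published estimates.

- *Remez inequality* (Brudnyi & Ganzburg, 1973). A nonzero real polynomial $g$ of degree at most $m\ge1$ on a box $\mathcal B$ satisfies $\operatorname{vol}\{v\in\mathcal B:|g(v)|\le\eta\max_{\mathcal B}|g|\}\le C_{\mathcal B}\,\eta^{1/m}$.
- *Yomdin–Gromov lemma* (Gromov, 1987; Burguet, 2008). A semialgebraic subset of a fixed box, of dimension at most $N$, is the union of the images of at most $C$ maps of class $C^k$ on $(0,1)^N$, whose derivatives of order at most $k$ are bounded by $C$. The constant depends only on $k$, the box, and the number and degrees of the defining polynomials.

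*Proof of Theorem 1(a).* Put $m=M+1$ and $N=q+1$. We may assume that $\varepsilon$ is small. No constant below depends on the pair or on $\varepsilon$.

**Reduction to a sublevel set.** Cover $\{aP:1\le a\le2,\ P\in\mathcal K\}$ by finitely many closed boxes consisting of positive multiples of regular laws. In one such box, freeze the coordinates outside $S$. The remaining coordinates $v$ range over a box $\mathcal B\subset\mathbb R^q$. By (A.2) and Fubini's theorem, it suffices to bound the volume of

$$\{v\in\mathcal B:\ c(v)>0,\ \|F(v)\|\le C\varepsilon c(v)\}$$

uniformly in the frozen coordinates.

If this set is nonempty, scale the pair so that $\max_{\mathcal B}|c|=1$. By the Remez inequality, the part where $c\le\varepsilon^{mq}$ has volume $O(\varepsilon^q)$. Split the rest into $O(\log(1/\varepsilon))$ dyadic ranges of $c$. Fix one piece $\Omega_0$ and rescale the pair so that $1\le c\le2$ on it. Define

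$$\Omega=\{(v,u):v\in\Omega_0,\ |uc(v)-1|\le\varepsilon\},\qquad \Phi(v,u)=\big(F(v),\ uc(v)-1\big).$$

Then $\Omega\subset\mathcal B\times[\tfrac14,\tfrac32]$ and $\operatorname{vol}\Omega\ge\varepsilon\operatorname{vol}\Omega_0$. The map $\Phi$ has degree at most $m$, and $\|\Phi\|\le C\varepsilon$ on $\Omega$. Its coefficients may be arbitrarily large.

**No curve nearly solves $\Phi=0$.** For each $e\ge1$, we claim that there is a constant $\eta_e>0$ with the following property. If

$$\gamma(t)=z+\sum_{j=1}^eE_jt^j,\qquad z\in\mathcal B\times[\tfrac14,\tfrac32],\qquad E_j\in\mathbb C^N,\qquad \max_j\|E_j\|=1,$$

then some coefficient of $\Phi\circ\gamma$ has norm at least $\eta_e$.

Otherwise there are sequences of pairs, frozen coordinates and curves $\gamma_i=(v_i,u_i)$ for which all coefficients tend to zero. Pass to a subsequence along which the frozen coordinates converge and $\gamma_i$ converges to a nonconstant curve $(v,u)$. The polynomials $\tilde c_i=c_i\circ v_i$ and $\tilde W_i=W_i\circ v_i$ have degree at most $Me$. Coefficientwise,

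$$u_i\tilde c_i\to1,\qquad G(v_i)\tilde W_i-b(v_i)\tilde c_i\to0 .$$

Both $u(0)$ and $G(v(0))$ are invertible. Inverting formal power series gives $\tilde c_i\to1/u$ and $\tilde W_i\to\beta_v/u$, so both limits are polynomials. Hence $u$ is constant, $v$ is nonconstant, and $\beta_{v(t)}$ is a polynomial. This contradicts Lemma 6.

**From volume to a Jacobian.** Fix an integer $L$ and put $k=mL$. Apply the Yomdin–Gromov lemma to the graph $\{(z,\Phi(z)/\varepsilon):z\in\Omega\}$. The first $N$ components of the resulting maps cover $\Omega$. By the area formula, one of them has a point at which its derivative $J$ satisfies $|\det J|\ge\operatorname{vol}\Omega/C$.

Let $\psi$ be its Taylor polynomial of order $k$, with that point moved to zero. The coefficients of $\psi$ are $O(1)$. Those of $\Phi\circ\psi$ through order $k$ are $O(\varepsilon)$, by the bounds on the remaining components. In the notation of Lemma 8, $\sigma_e\le C$ for every $e$.

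Now let $e\le L$, and let $\|\zeta\|\le1$ satisfy $E_j(\zeta)=0$ for $e<j\le k$. The curve $\gamma(t)=\psi(0)+\sum_{j\le e}E_j(\zeta)t^j$ agrees with $\psi(\sum_i\zeta_it^i)$ modulo $t^{k+1}$. Since $\Phi\circ\gamma$ has degree at most $me\le k$, all of its coefficients are $O(\varepsilon)$.

Put $\rho=\max_{j\le e}\|E_j\|^{1/j}$. If $\rho>0$, applying the claim to $\gamma(t/\rho)$ gives $\rho^i\le C\varepsilon/\eta_e$ for some $0\le i\le me$. For small $\varepsilon$ this forces $\rho<1$, and hence $\rho^{me}\le C\varepsilon/\eta_e$. As $\|E_e\|\le\rho^e$, we obtain

$$\sigma_e\le C\varepsilon^{1/m}\qquad(e\le L).$$

Lemma 8 now yields

$$\varepsilon\operatorname{vol}\Omega_0\le\operatorname{vol}\Omega\le C\varepsilon^{(N/m)H_L/H_{mL}} .$$

We have $N/m-1=\kappa$, and $H_L/H_{mL}\to1$ as $L\to\infty$. Choose $L$ large in terms of $\delta$ and sum over the dyadic pieces. □

*Proof of Theorem 1(b).* If $\mathcal E_0$ has codimension $d$, it contains a smooth submanifold of that codimension. Take a small closed ball of regular laws, centered on this submanifold, on which $c>0$. The bias is Lipschitz there, so the ball meets $\mathcal E_\varepsilon$ in volume at least a constant times $\varepsilon^d$. Part (a) gives $d\ge\lceil\kappa\rceil=\lfloor q/(M+1)\rfloor$.

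For the upper bound, choose $T\subset S$ with $|T|=q-M$ and put $\Gamma(P)=(r_P(y))_{y\in T}$. Fix a law $P^0$. On its fiber, $(r_P-r_{P^0})|_{\mathcal A}$ lies in

$$\mathcal N_T=\{g|_{\mathcal A}:g\in\mathcal N,\ g|_T=0\},$$

which has dimension $M$ by Lemma 7. Also $r_P|_{\mathcal A}$ is $P$-orthogonal to $\mathcal N_T$. It is therefore the weighted residual of the fixed vector $r_{P^0}|_{\mathcal A}$ against $\mathcal N_T$. Cramer's rule gives an $M$-path pair that is exact on the fiber, with a positive Gram determinant as $c$ (or $c=1$ if $M=0$).

At a regular law, (A.1) shows that $\Gamma$ has rank $q-M$. By scale invariance, so does its restriction to the simplex. The fiber has codimension $q-M$ there. □

### A.4 Block Scores for Complete Binary Targets

*Proof of Theorem 2.* Put $\chi(y)=(-1)^{s-\sum_jy_j}$. Equation A.3 of PathTail gives

$$r_P(y)=\frac{\chi(y)}{P_y\sum_xP_x^{-1}}.$$

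Every law is regular, and $q=2^s-1$ by Lemma 7.

Let $d=\lfloor q/(M+1)\rfloor$, so that $d+1=\lceil2^s/(M+1)\rceil$. Cover the states by sets $T_0,\dots,T_d$ of size $M+1$. Put $\Pi_j=\prod_{x\in T_j}P_x$ and $\Gamma_j=\Pi_0/\Pi_j$. No $d$ of the sets cover the states, so each contains a state belonging to no other. The scale-invariant functions $\Gamma_1,\dots,\Gamma_d$ thus have independent gradients, and their fibers have codimension $d$.

Fix a fiber, on which each $\Gamma_j$ is a constant. For each $y$, choose a block $T_j\ni y$ and take the forms

$$\bar U_y=\chi(y)\,\Gamma_j\prod_{x\in T_j\setminus\{y\}}P_x,\qquad c=\sum_y\chi(y)\bar U_y .$$

They have degree $M$. On the fiber, $\bar U_y=\chi(y)\Pi_0/P_y$ and $c=\Pi_0\sum_xP_x^{-1}>0$. The pair is exact, matching Theorem 1(b).

If $M+1$ divides $2^s$, then $d=\kappa$. A tube around a compact piece of the fiber has bias at most $\varepsilon$ and volume of order $\varepsilon^\kappa$. □

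### A.5 Nonlinear Families of Nilpotent Matrices

**Lemma 9.** *Let $k\ge2$ and let $\ell$ be prime. Let $V\subset\mathbb P(\mathbb C^{k\times k})$ be an irreducible closed subvariety of codimension $\nu$ consisting of nilpotent matrices. If $\ell\nmid\deg V$, then*

$$\nu\ge\sum_{i=1}^k\Big\lceil\frac i{\ell-1}\Big\rceil\ge\frac{k(k+1)}{2(\ell-1)}.$$

For a linear space and $\ell=2$, this is the bound of Gerstenhaber (1958).

*Proof.* **A formula for the degree.** We use the standard descriptions of flag and projective bundles (Fulton, 1998). Let $\mathrm{Fl}$ be the variety of complete flags $0=L_0\subset\dots\subset L_k=\mathbb C^k$, and put

$$\mathcal Y=\{([A],L_\bullet):AL_i\subset L_{i-1}\text{ for all }i\}\subset\mathbb P(\mathbb C^{k\times k})\times\mathrm{Fl}.$$

This is a projective subbundle over $\mathrm{Fl}$, of total dimension $k^2-k-1$. Its integral cohomology is generated by the hyperplane class $h$ and the classes $x_i=c_1(L_i/L_{i-1})$. The quotient of the bundle of all matrices by the strictly triangular ones has graded pieces $\operatorname{Hom}(L_j/L_{j-1},L_i/L_{i-1})$ for $i\ge j$. Therefore

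$$[\mathcal Y]=h^k\prod_{i>j}(h+x_i-x_j).$$

A nilpotent matrix over any field is strictly triangular in some basis over that field. Applying this to the function field of $V$ gives a subvariety of $\mathcal Y$ that maps birationally onto $V$. Its class in $\mathcal Y$ is a homogeneous integer polynomial $\theta(x,h)$ of degree $\nu-k$.

Integration over $\mathrm{Fl}$ keeps the part of degree $\binom k2$ in $x$, antisymmetrizes it, and divides by the Vandermonde determinant, up to sign. Pushing forward to projective space thus gives $\deg V=\pm\Sigma(0)$, where

$$\Sigma(x)=\sum_{\pi\in\mathfrak S_k}\pi\Big(\theta(x,1)\prod_{i>j}\frac{1+x_i-x_j}{x_i-x_j}\Big).$$

This is an integer polynomial of degree at most $\nu-k$.

**Reduction modulo $\ell$.** By hypothesis, $\Sigma$ remains nonzero over $\mathbb F_\ell$. Substitute $y,y+1,\dots,y+\ell-1$ for any $\ell$ of its variables and leave the others indeterminate. No denominator vanishes.

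Every summand vanishes, however. Among the $\ell$ substituted positions in that summand, let $j$ be the first. The value $x_j-1$ occupies a later position $i$, so $1+x_i-x_j=0$. Taking highest-degree terms shows that the leading form $\Sigma^*$ of $\Sigma$ over $\mathbb F_\ell$ vanishes whenever $\ell$ variables are equal.

Choose a monomial $\prod_ix_i^{a_i}$ of $\Sigma^*$, relabeling so that $a_1\le\dots\le a_k$. Fix distinct elements $\omega_0,\omega_1,\dots$ of $\overline{\mathbb F}_\ell$. The Combinatorial Nullstellensatz (Alon, 1999) states that a polynomial containing this monomial in top degree is nonzero somewhere on any grid with more than $a_i$ values in coordinate $i$. Hence $\Sigma^*\ne0$ at a point with $x_i\in\{\omega_0,\dots,\omega_{a_i}\}$ for all $i$.

The first $i$ coordinates of this point take at most $a_i+1$ values, each at most $\ell-1$ times. Thus $a_i+1\ge\lceil i/(\ell-1)\rceil$. Finally, $\nu\ge k+\sum_ia_i$. □

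### A.6 Additive Nuisance Spaces

*Proof of Theorem 3.* A set of cube points whose features have rank $\rho$ has at most $2^{\rho-1}$ elements, because some $\rho-1$ coordinates determine the others.

**Every state is active.** By (A.1) at a regular law, active and inactive features are orthogonal for the inner product $G^{-1}$. Their ranks sum to at most $s+1$. If both sets were nonempty, they would contain at most $2^{s-1}+1<2^s$ states together. So every state is active, and $q=s+1$ by Lemma 7.

**A solution of least rank.** Call $w\in\mathbb C^q$ *sparse* if $f-\Psi w$ has fewer than $2^{s-2}$ nonzero entries. A nonzero affine function vanishes on at most half the cube, so there is at most one sparse vector. Let $y_0$ be a state where its residual vanishes, or any state if there is no sparse vector.

Take a pair with $\operatorname{codim}\mathcal E_0=d$, and define the degree-$M$ form $c'=cf(y_0)-\phi_{y_0}^\top W$. Wherever $cc'\ne0$, the vector $W/c$ is not sparse. On $\mathcal E_0$ we have $F=0$ and $c'=c\,r_P(y_0)\ne0$.

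The cone over $\mathcal E_0$ has real dimension $n-d$. Hence $\{F=0\}\subset\mathbb C^n$ has an irreducible component $Z$ of codimension at most $d$ on which $cc'$ is not identically zero. Among the points of $Z$ with $cc'\ne0$, choose $z$ minimizing $\varrho=\operatorname{rank}G(z)$.

**This rank is large.** The derivative $DF$ has rank at most $d$ at smooth points of $Z$, and hence on all of $Z$. At $z$ we have $b=Gw$, where $w=W/c$. For $u\in\ker G(z)$, it follows that

$$u^\top\frac{\partial F}{\partial P_x}(z)=-c(z)\,(u^\top\phi_x)\,\big(f(x)-\phi_x^\top w\big).$$

The last factor is nonzero on at least $2^{s-2}$ states, whose features have rank at least $q-2$. The map $u\mapsto u^\top DF(z)$ on $\ker G(z)$ therefore has kernel of dimension at most two. Thus

$$\varrho\ge q-d-2.$$

We may assume $q-d-3>0$, since otherwise both lower bounds are trivial. Put $k=\lfloor\varrho/2\rfloor$, so that $2k\ge q-d-3$.

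**Directions indexed by matrices.** Complex symmetric matrices of equal rank are congruent. For some invertible $K$, we can therefore write $G(z)$ as below and define $\Xi(A)$ for $A\in\mathbb C^{k\times k}$:

$$G(z)=K^\top\left[\begin{pmatrix}0&I_k\\I_k&0\end{pmatrix}\oplus I_{\varrho-2k}\oplus0\right]K,\qquad \Xi(A)=K^\top\left[\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}\oplus0\oplus0\right]K .$$

The functions $1$, $x_i$ and $x_ix_j$ ($i<j$) are independent on the cube. So the image of the linear map $G$ consists of all symmetric matrices with constant diagonal. Choose a linear map $\iota:\mathbb C^{k\times k}\to\mathbb C^n$ such that $G(\iota A)=\Xi(A)$ whenever $\Xi(A)$ has constant diagonal.

Take smooth points $z_i\to z$ of $Z$ that lie on no other component of $\{F=0\}$. Near $z_i$, the coordinates of $F$ lie in the ideal generated by $d$ holomorphic functions $g_1,\dots,g_d$ vanishing on $Z$, some possibly zero. Impose these homogeneous equations on $A$:

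- the coefficients of $t,\dots,t^{M+1}$ in each $g_a(z_i+t\iota A)$ vanish;
- the coefficients of $t,\dots,t^M$ in $c(z_i+t\iota A)$ and $c'(z_i+t\iota A)$ vanish;
- the diagonal of $\Xi(A)$ is constant.

There are $\nu=d(M+1)+2M+s$ equations, with degrees between $1$ and $M+1$. Let $V_i$ be their projective zero set.

For $[A]\in V_i$, the polynomial $F(z_i+t\iota A)$ has degree at most $M+1$ and is divisible by $t^{M+2}$, so it is zero. The line $z_i+t\iota A$ therefore lies in $Z$, and $c$ and $c'$ are constant on it.

These properties pass to any limit $[A]$ of points of the sets $V_i$. The line $z+t\iota A$ lies in $Z\cap\{cc'\ne0\}$, and

$$\operatorname{rank}G(z+t\iota A)=\varrho-2\dim\ker(I_k+tA).$$

Minimality of $\varrho$ forces every such limit to be nilpotent.

**Counting the directions.** By Bertrand's postulate, choose a prime $\ell$ with $M+1<\ell\le2(M+1)$. Suppose that $\nu<k(k+1)/\{2(\ell-1)\}$. Then $k\ge2$ and $\nu<k^2$, so each $V_i$ is nonempty.

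A sufficiently small generic perturbation of its equations defines a complete intersection of codimension $\nu$ within distance $1/i$ of $V_i$. Its degree is the product of the equation degrees. This product is independent of $i$ and prime to $\ell$.

Effective cycles of fixed dimension and degree form a compact Chow variety, and convergence there implies convergence of supports. A subsequence thus converges to a cycle of the same codimension and degree that is supported on nilpotent matrices. One of its components has degree prime to $\ell$, contradicting Lemma 9.

Consequently,

$$(q-d-3)^2\le4k^2\le8(\ell-1)\nu\le16(M+1)\{(d+2)(M+1)+q\},$$

which is (2). Since $d+2\le q$, the right side is at most $32q(M+1)^2$. Together with Theorem 1(b), this proves (3). □

### A.7 Summaries and Arbitrary Audits

*Proof of Corollary 4.* Restrict $\Gamma$ to a closed ball of regular laws. A continuous map from an $(n-1)$-dimensional compact metric space to $\mathbb R^d$ has a fiber of topological dimension at least $n-1-d$ (Hurewicz & Wallman, 1941, Theorem VI.7). That fiber lies in $\mathcal E_0$ for its pair. Topological and semialgebraic dimension agree for $\mathcal E_0$, so $d^*(M)\le d$.

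For $M<q$, Theorem 1(b) gives the product inequality, and for $M\ge q$ it is immediate. The required summaries were constructed in Appendices A.3 and A.4. □

*Proof of Corollary 5.* Enlarging $C'$ lets us assume that $\varepsilon$ is small. Consider the laws $P^{\otimes M}\otimes Q$ with $P\in\mathcal P$, first with $\Delta_f\le0$ and then with $\Delta_f\ge\varepsilon$. We must show that the convex hulls of these two families meet.

If they do not, proper separation gives a score $U$, with $\bar U\not\equiv0$, such that $Q^\top\bar U(P)$ is nonpositive on the first family and nonnegative on the second. For each $P\in\mathcal P$, Farkas' lemma supplies $\mu,\mu'\ge0$ with

$$\mu'(r_P-\varepsilon\mathbf 1)\le\bar U(P)\le\mu\,r_P$$

coordinatewise. Uniformly on $\mathcal K$, the residual has a positive entry and a negative entry bounded away from zero. Those two coordinates give $|\mu-\mu'|\le C\varepsilon\mu'$. Hence $\bar U(P)=\mu'\{r_P+O(\varepsilon)\}$.

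Choose a vector $a$ with $a^\top\Psi=0$ and $a^\top f=1$, and set $B=\sum_ya_yU(\cdot,y)$. Then $c(P)=\mu'\{1+O(\varepsilon)\}$. Outside the null set $\{\bar U=0\}$ we have $\mu'>0$, so this pair has bias $O(\varepsilon)$ on the rest of $\mathcal P$. For large $C'$, this contradicts Theorem 1(a). □
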